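# Constant Regret in General Games via a Variance-Driven Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbadi, Laraki and Mertikopoulos showed that uncoupled learning can keep every player's regret at $O(N^3\log^2K)$, uniformly over time, in any $N$-player game with up to $K$ actions per player. We give a one-page proof of the stronger bound $24N\log K$. Each player runs Hedge with a temperature that grows linearly in the accumulated payoff variance, and tilts the result toward the last payoff vector. The Hedge iterates then have square-summable movement against arbitrary opponents, and the tilt earns back their extra regret. One more paragraph gives $27\sqrt N\log K$, the best known order. We also give a short proof of the original guarantee for the HOOD algorithm itself, with the same step sizes and constants, and without its higher-order expansion.

## 1. Introduction

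In each round of a repeated game, (i) the players commit to strategies, (ii) each learns what their own actions would have paid, and (iii) each revises their strategy. A player's *regret* is their cumulative shortfall against the best fixed action [11]. Against arbitrary opponents, regret of order $\sqrt T$ over $T$ rounds is unavoidable [2].

Players who all follow a suitable rule can do much better. Liu, Farina and Ozdaglar [14] and, independently, Abbadi, Laraki and Mertikopoulos [1] proved that their regret can stay bounded forever, in every finite game. Both proofs are long, and the later ones still require a fair amount of calculation. This leads to the question we study:

> *How little is needed to prove that regret stays bounded in all games?*

We keep the model of [1]. Learning is deterministic and uncoupled [12], the horizon is unknown, and each player observes only their own mixed payoff vector.

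**Our results in the context of earlier work.** The main theorem of [1] makes two assertions: a certain regret bound is achievable in this model, and a specific algorithm, HOOD, achieves it. Our main contribution is a one-page proof of the first assertion, with a simpler rule and a smaller bound.

**Main Theorem (informal version).** *There is an explicit, uncoupled, horizon-free rule such that, when all players of a finite game follow it, every player $i$ has, for all $T$,*
$$\operatorname{Reg}_i(T)\le 24N\log K\le 45(N+1)^3\,[16+4\log K+\log^2K].$$

The right-hand side is the bound of [1]. The appendices prove the second assertion, exactly as stated in [1], by a separate argument. Neither proof invokes a lemma from earlier work on learning in games.

Fast rates in general games began with Syrgkanis et al. [18], who used the optimistic methods of Rakhlin and Sridharan [15] to obtain $O(T^{1/4})$ regret. This was lowered to polylogarithmic in [6], to logarithmic in [8, 17], and to constant in [1, 14]. Ha [9] showed that plain Optimistic Hedge also has bounded regret, although the bound can be exponential in the size of the game [5]. Table 1 lists the explicit constant bounds relevant here.

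| Work | Individual regret | Main tools |
|---|---|---|
| Liu et al. [14] | $O(N^{21}\log^4K)$ | lifting, differences of order $N$ |
| Abbadi et al. [1] | $O(N^3\log^2K)$ | lifting, differences of order $N+1$ |
| Soleymani and Piliouras [16] | $O(\sqrt N\log K)$ | tailored potential, multiplicative optimism |
| Ha and Luo [10] | $O(\sqrt N\log K)$ | regret-dependent step size, second differences |
| This paper | $24N\log K$ or $27\sqrt N\log K$ | the usual Hedge inequality, a linear tilt |

*Table 1: Horizon-independent regret bounds in arbitrary finite games.*

**Why the proof is short.** The usual approach extracts a bound on the players' movement from a regret inequality. This needs a lower bound on regret or on some surrogate for it, which is the purpose of liftings and special potentials.

We bound the movement directly. At temperature $\tau_t$, Hedge moves by about $\sigma_t/\tau_t$, where $\sigma_t^2$ is the variance of the current payoff vector. If $\tau_t$ increases by a multiple of $\sigma_t^2$ in each round, the squared moves are summable because $\int^\infty d\tau/\tau^2$ converges. The price is extra regret proportional to $\sum_t\sigma_t^2$. A tilt of fixed size toward the last payoff vector recovers this amount, up to the squared variation of the payoffs.

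Tuning Hedge by its variance is classical [3, 7], with a temperature proportional to the *square root* of the accumulated variance. Extrapolation steps larger than the update steps appear in [13], variance-based regret bounds in games in [6], and deliberately slowed players in [17].

**The work of Soleymani and Piliouras [16] and of Ha and Luo [10].** These are the simplest earlier proofs that we know of, and the closest to ours.

Our tilt is a form of the multiplicative optimism of [16], which also obtains $\sqrt N$ from the product structure of play. There, the tilt is applied to the gradient of a purpose-built potential. The proof must establish the curvature and multiplicative stability of that potential, and then convert weighted squares into Hellinger movement.

In [10], Optimistic Hedge is run at a temperature determined by a soft version of the regret. The proof needs a normalized regret inequality, bounds on the fluctuations of the temperature, and an interpolation through second differences.

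In our proof, Lemma 1 replaces all of these steps. The new ingredient is a base learner whose squared movement has a bounded sum whatever the opponents do. Our separate analysis of HOOD does use second differences, in the manner of [10, Lemmas 4.7 and 4.8]. Interpolating between difference orders goes back to [6].

## 2. Preliminaries

### 2.1. General notation

Let $\mathcal X_K$ be the probability simplex in $\mathbb R^K$, with $K\ge2$. Products, functions and inequalities of vectors are coordinatewise. For $p\in\mathcal X_K$, we view vectors as random variables under $p$ and write $\mathbb E_p$, $\operatorname{Var}_p$ and $\operatorname{Cov}_p$.

Let $H(p)\in[0,\log K]$ be the entropy of $p$. For $\tau>0$, the Gibbs variational formula reads
$$F(\tau,y):=\tau\log\sum_\alpha e^{y_\alpha/\tau}=\max_{p\in\mathcal X_K}\{\langle p,y\rangle+\tau H(p)\}.\tag{1}$$
The unique maximizer is $p=\operatorname{softmax}(y/\tau)$, and it satisfies $\tau\log p=y-F(\tau,y)\mathbf 1$.

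Set $\Gamma_pv=p\,(v-\langle p,v\rangle\mathbf 1)$. The coordinates of this vector sum to zero, $\langle w,\Gamma_pv\rangle=\operatorname{Cov}_p(w,v)$, and
$$\|\Gamma_pv\|_1\le\sqrt{\operatorname{Var}_p(v)}\le\|v\|_\infty,\qquad \|\Gamma_{p'}v-\Gamma_pv\|_1\le3\|v\|_\infty\|p'-p\|_1.\tag{2}$$
The last bound holds because the difference equals $(p'-p)(v-\langle p',v\rangle\mathbf 1)-\langle p'-p,v\rangle p$.

For a sequence $w$, write $\Delta w_t=w_t-w_{t-1}$. With the horizon $T$ fixed, write $\|w\|_{\ell_2}=(\sum_{t=1}^T\|w_t\|^2)^{1/2}$. The inner norm is $\ell_1$ for strategies and $\ell_\infty$ for payoffs.

### 2.2. Finite games

There are $N$ players with $K$ actions each; smaller action sets can be padded with duplicates. Player $i$ has a payoff function $u_i:[K]^N\to[-1,1]$, extended multilinearly to mixed profiles. Their payoff vector is $v_i(x)=(u_i(\alpha,x_{-i}))_{\alpha\in[K]}$. Changing the opponents' strategies one at a time gives
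$$\|v_i(x')-v_i(x)\|_\infty\le\sum_{j\ne i}\|x_j'-x_j\|_1.\tag{3}$$

### 2.3. Feedback and regret

In round $t\ge1$, player $i$ plays $x_{i,t}\in\mathcal X_K$ and then observes $v_{i,t}=v_i(x_t)$. Their regret is
$$\operatorname{Reg}_i(T)=\max_\alpha\sum_{t=1}^T\big(v_{i\alpha,t}-\langle x_{i,t},v_{i,t}\rangle\big).$$
We drop the index $i$ when only one player is involved.

## 3. Algorithm and main result

### 3.1. The algorithm

> **Algorithm 1 (tilted Hedge, step size $0<\eta\le1/2$).**
> Set $y_0=v_0=0$ and $\tau_1=4/\eta$. For $t=1,2,\dots$:
> 1. Set $p_t=\operatorname{softmax}(y_{t-1}/\tau_t)$.
> 2. Play $x_t=p_t+\eta\,\Gamma_{p_t}v_{t-1}$ and observe $v_t$.
> 3. Set $y_t=y_{t-1}+v_t$, $\ \sigma_t^2=\operatorname{Var}_{p_t}(v_t)$, and $\ \tau_{t+1}=\tau_t+\dfrac{\eta\,\sigma_t^2}{4\log K}$.

The vector $x_t$ is a mixed strategy, since it sums to one and $x_t\ge(1-2\eta)p_t$. The rule is uncoupled, does not use the horizon, and costs $O(K)$ operations per round.

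### 3.2. Regret guarantee

**Theorem 1.** *Suppose that all players use Algorithm 1 with $0<\eta\le1/(2N)$. Then every player $i$ satisfies*
$$\sup_{T\ge1}\operatorname{Reg}_i(T)\le\frac{12\log K}{\eta}.$$
*For $\eta=1/(2N)$, this bound is $24N\log K$.*

Under the average distribution of play, player $i$'s best fixed deviation gains exactly $\operatorname{Reg}_i(T)/T$. This gives the usual consequence.

**Corollary 1.** *For $\eta=1/(2N)$, the distribution $T^{-1}\sum_{t\le T}\bigotimes_ix_{i,t}$ is a $(24N\log K)/T$-approximate coarse correlated equilibrium.*

*Remark (adversarial opponents).* The safeguard of [1] applies unchanged. A player whose regret exceeds the bound switches permanently to any no-regret rule. In self-play, nobody can be the first to switch.

### 3.3. The guarantee for HOOD

We recall the algorithm of [1]. Let $L=4+\log K+\frac14\log^2K$. For $\lambda\in[0,1]$ and $p\in\mathcal X_K$, set
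$$\psi(\lambda p)=-(\lambda+\sqrt\lambda)H(p)-3L\sqrt{\lambda(1-\lambda)},\qquad\Phi(y)=\max_{\lambda,p}\{\langle y,\lambda p\rangle-\psi(\lambda p)\}.$$
Let $Q(y)$ be the maximizing $p$, which is unique by Lemma A.1.

Put $\delta=N/(N+1)$ and $g_t=v_t-\langle x_t,v_t\rangle\mathbf 1$, with $g_t=m_t=0$ for $t\le0$. HOOD plays
$$x_t=Q\Big(\eta\sum_{s<t}g_s+\eta m_t\Big),\qquad m_t=\sum_{k=1}^{N+1}(-1)^{k+1}\binom{N+1}{k}\big[(1-\delta^k)g_{t-k}+\delta^km_{t-k}\big].\tag{4}$$

**Theorem 2** (Abbadi, Laraki and Mertikopoulos [1, Theorem 1]). *Suppose that all players use HOOD with $0<\eta\le1/[60(N+1)^3]$. Then $\sup_T\operatorname{Reg}_i(T)\le3L/\eta$ for every $i$. At the largest step size, this bound is $45(N+1)^3[16+4\log K+\log^2K]$.*

Theorem 2 is proved in Appendices A–C, which are independent of Section 4.

## 4. Proof of the main result

The proof of Theorem 1 rests on three observations:

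1. The base strategies $p_t$ have square-summable movement, at a regret cost of $\frac\eta2\sum_t\sigma_t^2$.
2. The tilt cancels this cost, leaving only the variation of the payoffs.
3. In self-play, that variation is bounded by a constant plus half of itself.

### 4.1. The base strategies

Write $\tilde v_t=v_t-\langle p_t,v_t\rangle\mathbf 1$ and $s_t=\sigma_t/\tau_{t+1}$.

**Lemma 1.** *For every sequence $v_t\in[-1,1]^K$ and every action $\alpha$,*
$$\sum_{t=1}^T\tilde v_{\alpha,t}\le\frac{4\log K}\eta+\frac\eta2\sum_{t=1}^T\sigma_t^2,\qquad\|\Delta p_{t+1}\|_1\le(1+\eta)s_t,\qquad\sum_{t\ge1}s_t^2\le\log K.$$

*Proof.* By (1), raising $\tau$ increases $F$ at rate at most $\log K$. Using $e^z\le1+z+z^2$ for $|z|\le1$, and $\tau_t\ge4/\eta$, we get
$$\begin{aligned}F(\tau_{t+1},y_t)-F(\tau_t,y_{t-1})-\langle p_t,v_t\rangle&\le(\tau_{t+1}-\tau_t)\log K+\tau_t\log\mathbb E_{p_t}e^{\tilde v_t/\tau_t}\\&\le\frac{\eta\sigma_t^2}4+\frac{\sigma_t^2}{\tau_t}\le\frac{\eta\sigma_t^2}2.\end{aligned}$$
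Equivalently,
$$\tau_{t+1}\log p_{t+1}\ge\tau_t\log p_t+\tilde v_t-\tfrac\eta2\sigma_t^2\mathbf 1.\tag{5}$$
Summing (5) proves the first claim, since $p_1$ is uniform and $\log p_{T+1}\le0$.

Because $\log p_t\le0$, inequality (5) remains true with $\tau_t$ replaced by $\tau_{t+1}$. Exponentiating and using $e^z\ge1+z$ gives
$$r_t:=\Delta p_{t+1}-\frac{\Gamma_{p_t}v_t}{\tau_{t+1}}\ge-\frac{\eta\sigma_t^2}{2\tau_{t+1}}\,p_t.$$
The coordinates of $r_t$ sum to zero, so its $\ell_1$ norm is twice the mass of its negative part. Since $\sigma_t\le1$,
$$\|r_t\|_1\le\eta s_t.\tag{6}$$
Together with (2), this proves the second claim. Finally,
$$\sum_ts_t^2=\frac{4\log K}\eta\sum_t\frac{\tau_{t+1}-\tau_t}{\tau_{t+1}^2}\le\frac{4\log K}\eta\sum_t\Big(\frac1{\tau_t}-\frac1{\tau_{t+1}}\Big)\le\log K.\qquad\square$$

### 4.2. The tilt

The tilt increases the payoff of round $t$ by
$$\eta\operatorname{Cov}_{p_t}(v_t,v_{t-1})=\frac\eta2\big[\sigma_t^2+\operatorname{Var}_{p_t}(v_{t-1})-\operatorname{Var}_{p_t}(\Delta v_t)\big]\ge\frac\eta2\big[\sigma_t^2-\|\Delta v_t\|_\infty^2\big].$$
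Subtracting these gains from the first bound of Lemma 1 cancels the variances:
$$\operatorname{Reg}(T)\le\frac{4\log K}\eta+\frac\eta2\|\Delta v\|_{\ell_2}^2.\tag{7}$$
Moreover, $\Delta x_{t+1}=\Delta p_{t+1}+\eta(\Gamma_{p_{t+1}}-\Gamma_{p_t})v_t+\eta\Gamma_{p_t}\Delta v_t$. So (2) and Lemma 1 give
$$\|\Delta x_{t+1}\|_1\le(1+3\eta)(1+\eta)s_t+\eta\|\Delta v_t\|_\infty\le4s_t+\eta\|\Delta v_t\|_\infty.\tag{8}$$

### 4.3. Closing the loop

*Proof of Theorem 1.* Fix $T$ and let $V=\max_i\|\Delta v_i\|_{\ell_2}$. The first round has $\|\Delta v_{i,1}\|_\infty\le1$. For the other rounds, use (3), (8) and Lemma 1. The triangle inequality in $\ell_2$ gives
$$V\le1+(N-1)\big(4\sqrt{\log K}+\eta V\big)\le4N\sqrt{\log K}+V/2.$$
Hence $V\le8N\sqrt{\log K}$, and (7) yields
$$\operatorname{Reg}_i(T)\le\Big(\frac4\eta+32\eta N^2\Big)\log K\le\frac{12\log K}\eta.\qquad\square$$

### 4.4. A sharper dependence on the number of players

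This refinement is not needed for Theorem 1. It shows that the same rule attains the order obtained in [10, 16]. We use three standard facts about the Kullback–Leibler divergence [4]:

- it is additive over product distributions;
- $\|\mu-\nu\|_1^2\le2D_{\rm KL}(\mu\|\nu)$ (Pinsker's inequality);
- $D_{\rm KL}(\mu\|\nu)\le\sum_\alpha(\mu_\alpha-\nu_\alpha)^2/\nu_\alpha$, which follows from $\log z\le z-1$.

**Proposition 1.** *If all players use Algorithm 1 with $\eta=1/(4\sqrt N)$, then $\sup_T\operatorname{Reg}_i(T)\le27\sqrt N\log K$ for every $i$.*

*Proof.* Consider the mixed strategy $\hat x_t=p_t+(\eta+1/\tau_{t+1})\Gamma_{p_t}v_t$. We have
$$x_{t+1}-\hat x_t=r_t+\eta(\Gamma_{p_{t+1}}-\Gamma_{p_t})v_t,\qquad\hat x_t-x_t=\Gamma_{p_t}\big(v_t/\tau_{t+1}+\eta\Delta v_t\big).$$
By (2), (6) and Lemma 1, the first vector has $\ell_1$ norm at most $5\eta s_t$. Since $x_t\ge p_t/2$, the second identity gives $D_{\rm KL}(\hat x_t\|x_t)\le2(s_t+\eta\|\Delta v_t\|_\infty)^2$.

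Apply (3) between the profiles $x_{t+1}$ and $\hat x_t$. Apply Pinsker's inequality to the opponents' product distributions under $\hat x_t$ and $x_t$. This gives
$$\|\Delta v_{i,t+1}\|_\infty\le5\eta\sum_js_{j,t}+2\Big(\sum_j\big(s_{j,t}+\eta\|\Delta v_{j,t}\|_\infty\big)^2\Big)^{1/2}.$$
Taking $\ell_2$ norms,
$$V\le1+5\eta N\sqrt{\log K}+2\sqrt N\big(\sqrt{\log K}+\eta V\big)\le\tfrac92\sqrt{N\log K}+V/2.$$
Thus $V\le9\sqrt{N\log K}$, and (7) bounds the regret by $(16+81/8)\sqrt N\log K$. $\square$

## 5. Concluding remarks

Constant regret in general games follows from the one-step inequality for Hedge, used once for regret and once for movement. The game enters the proof of Theorem 1 only through the Lipschitz bound (3). We do not know whether the order $\sqrt N\log K$ is optimal, or whether an equally short argument bounds swap regret.

## Appendix A. The choice map of HOOD

The proof of Theorem 2 in [1] expands $N+1$ time differences into a tree of terms indexed by player labels. We use two differences and one summation by parts. Appendix A bounds the derivatives of $Q$. Appendix B bounds the prediction error by a measure of movement, and Appendix C proves a converse bound.

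The logarithmic tail estimate, the reduction to one scalar variable with its first derivative, and the bound on $\Phi(0)$ follow [1]. We prove them again here. From now on, $y_t$ and $p_t$ refer to HOOD.

### A.1. The temperature

Set $\Lambda=\sqrt{3L/2}>2$. For a fully supported $p$, write $\mathbb E=\mathbb E_p$, $\ |w|_k=(\mathbb E|w|^k)^{1/k}$, and $\ell=\log p+\frac12(\log K)\mathbf 1$. We claim that
$$|\ell|_2\le|\ell|_4\le\Lambda.\tag{A.1}$$
Indeed, $|\ell_\alpha|\le\frac12\log K+U_\alpha$, where $U=[-\log(Kp)]_+$. Under $p$, the event $U>u$ has probability at most $e^{-u}$, so $|U|_4\le24^{1/4}<1+\sqrt{3/2}$. Since $L=(1+\frac12\log K)^2+3$, Cauchy–Schwarz gives $(1+\frac12\log K)+\sqrt{3/2}\le\Lambda$.

Parametrize $\lambda\in(0,1]$ by
$$\omega=\lambda^{-1/2},\qquad\tau=1+\omega\ge2,\qquad\beta=1/\tau\le1/2.$$
Define $b(\omega)=3L(\omega^2-2)/\sqrt{\omega^2-1}$. For $\omega>1$, differentiation gives
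$$b'=\frac{2\Lambda^2\omega^3}{(\omega^2-1)^{3/2}}\ge2\Lambda^2,\qquad\frac{|b''|}{(b')^2}=\frac{3\sqrt{\omega^2-1}}{2\Lambda^2\omega^4}\le\frac{3\beta}{\Lambda^2}.\tag{A.2}$$

**Lemma A.1.** *The maximizer defining $\Phi(y)$ is unique and smooth in $y$. It is given by $p=\operatorname{softmax}(y/\tau)$, where $\tau>2$ is the unique root of*
$$\Xi(\tau,y):=2F(\tau,y)-\omega H(p)+b(\omega).$$
*Moreover, $D:=\partial_\tau\Xi=H-\omega\beta\operatorname{Var}(\ell)+b'$ satisfies $D\ge b'/2\ge\Lambda^2$.*

*Proof.* Since $\lambda+\sqrt\lambda=\lambda\tau$, maximizing over $p$ with (1) leaves the objective
$$\lambda\big[F(\tau,y)+3L\sqrt{\omega^2-1}\big].\tag{A.3}$$
As $\tau\to\infty$, this tends to $0$, which is the value at $\lambda=0$. Because $\partial_\tau F=H$, its derivative in $\tau$ is $-\Xi/\omega^3$.

The formula for $D$ follows from $\partial_\tau H=\beta\operatorname{Var}(\ell)$, and its lower bound from (A.1) and (A.2). So $\Xi$ increases strictly from $-\infty$ to $+\infty$ on $(2,\infty)$, and its root is the unique maximizer. The implicit function theorem gives smoothness. $\square$

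### A.2. Derivative bounds

Fix $y,q\in\mathbb R^K$. Dots denote derivatives in $\theta$ along $p=Q(y+\theta q)$. Put $\xi=\dot p/p=\dot\ell$, so that $\mathbb E\xi=0$.

**Lemma A.2.** *At every point of this line,*
$$|\dot\tau|\le|q|_2,\qquad|\xi|_2\le3\beta|q|_2,\qquad\|\ddot p\|_1\le128\,\beta^2|q|_2\|q\|_\infty.$$

*Proof.* Write $w^\circ=w-(\mathbb Ew)\mathbf 1$. Up to multiples of $\mathbf 1$, we have $\tau\ell=y+\theta q$. Differentiate this twice, noting that $\xi$ and $\ddot p/p=\xi^2+\dot\xi$ have mean zero:
$$\xi=\beta(q-\dot\tau\ell)^\circ,\qquad\ddot p/p=(\zeta-\beta\ddot\tau\ell)^\circ,\quad\text{where }\zeta=\xi^2-2\beta\dot\tau\xi.\tag{A.4}$$
Consequently,
$$\begin{aligned}\dot F&=\mathbb Eq+\dot\tau H,&\dot H&=-\operatorname{Cov}(\xi,\ell),\\\ddot F&=\tau\,\mathbb E\xi^2+\ddot\tau H,&\ddot H&=-\mathbb E\xi^2-\operatorname{Cov}(\zeta,\ell)+\beta\ddot\tau\operatorname{Var}(\ell).\end{aligned}$$
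Differentiating $\Xi=0$ once and twice therefore gives
$$-D\dot\tau=2\,\mathbb Eq+\omega\beta\operatorname{Cov}(q,\ell),\tag{A.5}$$
$$-D\ddot\tau=(2\tau+\omega)\,\mathbb E\xi^2+2\dot\tau\operatorname{Cov}(\xi,\ell)+\omega\operatorname{Cov}(\zeta,\ell)+b''\dot\tau^2.\tag{A.6}$$

By (A.1) and (A.5), $D|\dot\tau|\le2\Lambda|q|_2$. Hence $\Lambda|\dot\tau|\le2|q|_2$ and $b'|\dot\tau|\le4\Lambda|q|_2$. Then (A.4) gives $|\xi|_2\le3\beta|q|_2$ and $|\xi|_4\le6\beta|q|_4$. This proves the first two claims.

Let $W=\beta^2|q|_4^2$, so that $W\le\beta^2|q|_2\|q\|_\infty$. We have $|\zeta|_2\le36W+6W=42W$. Bound the four terms of (A.6) in order, using (A.2) for the last:
$$\beta D|\ddot\tau|\le27W+12W+42\Lambda W+48W\le86\Lambda W.$$
Since $D\ge\Lambda^2$, we conclude that $\|\ddot p\|_1\le|\zeta|_2+\beta\Lambda|\ddot\tau|\le128W$. $\square$

We record four direct consequences, the last for $q\ne0$:
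$$\|\dot p\|_1\le3\beta|q|_2\le\tfrac32\|q\|_\infty,\qquad\Big\|\frac d{d\theta}\sqrt p\Big\|_2=\tfrac12|\xi|_2\le\tfrac34\|q\|_\infty,\tag{A.7}$$
$$\Big\|\frac d{d\theta}(\beta\sqrt p)\Big\|_2=\beta\big(\tfrac14|\xi|_2^2+\beta^2\dot\tau^2\big)^{1/2}\le2\beta^2|q|_2,\tag{A.8}$$
$$\Big|\frac d{d\theta}\log(\beta^4|q|_2^2)\Big|=\Big|\frac{\mathbb E[\xi q^2]}{|q|_2^2}-4\beta\dot\tau\Big|\le7\beta\|q\|_\infty.\tag{A.9}$$

## Appendix B. The predictor and second differences

Assume the hypotheses of Theorem 2 and fix $T$. For each player and each $t\in\mathbb Z$, set
$$q_t=\eta g_t,\qquad y_t=\sum_{s\le t}q_s,\qquad p_t=Q(y_t),\qquad e_t=g_t-m_t.$$
Then $\|q_t\|_\infty\le2\eta$, and $x_t=Q(y_t-\eta e_t)$ for $t\ge1$.

Let $\rho_t$ be the maximum of $\beta^2|q_t|_2$ as the score ranges over the segment $[y_{t-1},y_t]$. We relate three finite quantities:
$$R=\max_i\|\rho_i\|_{\ell_2},\qquad Z=\max_i\|\Delta^2g_i\|_{\ell_2},\qquad\mathcal E=\eta\max_i\|e_i\|_{\ell_2}.$$

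### B.1. The predictor

The next lemma is the only property of the predictor that we use.

**Lemma B.1.** *We have $\mathcal E\le3N(N+1)\eta Z$. In particular, $\mathcal E\le Z/80$ and $12N\mathcal E\le3Z/5$.*

*Proof.* In generating functions, (4) says that $(1-\delta z)^{N+1}e(z)=(1-z)^{N+1}g(z)$. So $e_t=\sum_{k\ge0}\kappa_k\Delta^2g_{t-k}$, where
$$\sum_k\kappa_kz^k=\frac{(1-z)^{N-1}}{(1-\delta z)^{N+1}}.$$
On the circle $|z|^2=1/\delta$ we have $|1-\delta z|^2=\delta|1-z|^2$. The squared modulus of this series there is thus $\delta^{1-N}|1-\delta z|^{-4}$. Parseval's identity gives
$$\sum_k\kappa_k^2\delta^{-k}=\delta^{1-N}\sum_k(k+1)^2\delta^k=\delta^{1-N}\frac{1+\delta}{(1-\delta)^3}.$$
By Cauchy–Schwarz and $\delta^{-(N+1)}\le4$,
$$\Big(\sum_k|\kappa_k|\Big)^2\le\delta^{1-N}\frac{1+\delta}{(1-\delta)^4}\le8N^2(N+1)^2.$$
The triangle inequality in $\ell_2$ proves the first claim. The step size bound then gives $\mathcal E\le NZ/[20(N+1)^2]$, which implies the other two. $\square$

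### B.2. Strategy differences

**Lemma B.2.** *Every player satisfies $\|\Delta^2p\|_{\ell_2}\le6\eta+289\eta R+3\sqrt{\eta RZ}$.*

*Proof.* Let $a_t$ be the value of $\beta\sqrt p$ at $y_t$. Put $c_t=\|a_{t-1}\Delta q_t\|_2$ and $S=\|c\|_{\ell_2}$.

Expand $p_t$ and $p_{t-2}$ around $y_{t-1}$. The linear part of $\Delta^2p_t$ is the derivative of $Q$ in the direction $\Delta q_t$. So (A.7) and Lemma A.2 give $\|\Delta^2p_t\|_1\le3c_t+128\eta(\rho_t+\rho_{t-1})$, and hence
$$\|\Delta^2p\|_{\ell_2}\le3S+256\eta R.\tag{B.1}$$

To bound $S$, we sum by parts. With $B_t=\langle a_t^2,q_t\Delta q_t\rangle$, we have the identity
$$c_t^2=B_t-B_{t-1}-\langle a_t^2-a_{t-1}^2,\,q_t\Delta q_t\rangle-\langle a_{t-1}^2q_{t-1},\,\Delta^2q_t\rangle.$$
Its terms are bounded as follows.

- The boundary values satisfy $B_0=0$ and $|B_T|\le2\eta^2$.
- We have $a_t^2-a_{t-1}^2=2a_{t-1}\Delta a_t+(\Delta a_t)^2$, and $\|\Delta a_t\|_2\le2\rho_t$ by (A.8). So the first pairing has absolute value at most $8\eta\rho_tc_t+32\eta^2\rho_t^2$.
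- The second pairing has absolute value at most $\eta\rho_{t-1}\|\Delta^2g_t\|_\infty$.

Summing and applying Cauchy–Schwarz gives $S^2\le2\eta^2+8\eta RS+32\eta^2R^2+\eta RZ$. Equivalently,
$$(S-4\eta R)^2\le2\eta^2+48\eta^2R^2+\eta RZ.$$
Thus $S\le2\eta+11\eta R+\sqrt{\eta RZ}$, and (B.1) finishes the proof. $\square$

### B.3. Payoff differences

**Lemma B.3.** *We have $Z\le9+5R$.*

*Proof.* Fix $i$, and let $x_t$ and $p_t$ denote full profiles. For $t\ge1$ we have $g_{i,t}=G(x_t)$, where
$$G_\alpha(x)=\sum_{\gamma\in[K]^N}\big[u_i(\alpha,\gamma_{-i})-u_i(\gamma)\big]\prod_jx_{j\gamma_j}.$$
The coefficients lie in $[-2,2]$. At any mixed profile, the first and second derivatives of $G$ in a direction $d$ therefore have $\ell_\infty$ norms at most $2\sum_j\|d_j\|_1$ and $2(\sum_j\|d_j\|_1)^2$. Expanding around $p_{t-1}$ gives
$$\|\Delta^2[G(p)]_t\|_\infty\le2\sum_j\|\Delta^2p_{j,t}\|_1+N\sum_j\big(\|\Delta p_{j,t}\|_1^2+\|\Delta p_{j,t-1}\|_1^2\big).$$
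By (A.7), $\|\Delta p_{j,t}\|_1^2\le18\eta\rho_{j,t}$. So the last term has $\ell_2$ norm at most $36N^2\eta R$.

It remains to account for $g_{i,t}-G(p_t)$. For $t\ge1$, its norm is at most $3\eta\sum_j\|e_{j,t}\|_\infty$ by (A.7), which contributes at most $12N\mathcal E$ after two differences. For $t\le0$, it is the constant $-G(p_0)$. This affects only the second differences at $t=1,2$, and contributes at most $2\sqrt2$. With Lemma B.2, we obtain
$$Z\le2\sqrt2+12N\mathcal E+2N\big(6\eta+289\eta R+3\sqrt{\eta RZ}\big)+36N^2\eta R.$$
The step size satisfies $N\eta\le1/480$ and $N^2\eta\le1/400$. So Lemma B.1 gives
$$Z\le3+\tfrac35Z+\tfrac3{10}\sqrt{RZ}+\tfrac{13}{10}R.$$
Since $\frac3{10}\sqrt{RZ}\le\frac1{20}Z+\frac9{20}R$, we get $\frac7{20}Z\le3+\frac74R$. $\square$

## Appendix C. Proof of Theorem 2

**Lemma C.1.** *Every player satisfies $\ \eta[\operatorname{Reg}(T)]_++\frac13\|\rho\|_{\ell_2}^2\le\frac{13}6L+7\mathcal E^2$.*

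*Proof.* Fix $t\ge1$, and evaluate $\lambda,\tau,\beta,p$ at $y_t$. Write $q=q_t$ and $\varepsilon=\eta\|e_t\|_\infty$. Using the same $\tau$ in (A.3) at $y_{t-1}$ gives
$$\Phi(y_t)-\Phi(y_{t-1})\le-\lambda\tau\log\mathbb Ee^{-\beta q}.$$
For $\theta\in[0,1]$, the second derivative of $\log\mathbb Ee^{-\theta\beta q}$ is the variance of $\beta q$ under a distribution that is at least $e^{-2\eta}p\ge\frac9{10}p$. Taylor's formula and $\beta|\mathbb Eq|\le\eta$ therefore give
$$-\tau\log\mathbb Ee^{-\beta q}\le\mathbb Eq-\tfrac9{20}\beta\operatorname{Var}(q)\le(1+\eta)|\mathbb Eq|-\tfrac9{20}\beta|q|_2^2.$$

Let $d=\sqrt{x_t}-\sqrt p$. Then $x_t-p=2d\sqrt p+d^2$, and $\|d\|_2\le\frac34\varepsilon$ by (A.7). Since $\langle x_t,q\rangle=0$, we have $|\mathbb Eq|\le\frac32\varepsilon|q|_2+\frac98\eta\varepsilon^2$. Thus
$$(1+\eta)|\mathbb Eq|\le\tfrac85\varepsilon|q|_2+\varepsilon^2\le\tfrac14\beta|q|_2^2+(3\tau+1)\varepsilon^2.$$
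Now use $\lambda\le1$, $\ \lambda\tau\le2$ and $\lambda\beta\ge\beta^3\ge2\beta^4$:
$$\Phi(y_t)-\Phi(y_{t-1})\le7\varepsilon^2-\tfrac25\beta^4|q|_2^2\le7\varepsilon^2-\tfrac13\rho_t^2.$$
The last step holds because (A.9) gives $\rho_t^2\le e^{7\eta}\beta^4|q|_2^2$, and $e^{7\eta}\le6/5$.

Sum over $t$. The regularizer $\psi$ vanishes at the origin and at the vertices of $\mathcal X_K$, so $\Phi(y_T)\ge\eta[\operatorname{Reg}(T)]_+$. Finally, $\Phi(0)\le2\log K+\frac32L\le\frac{13}6L$, because $L-3\log K=\frac14(\log K-4)^2\ge0$. $\square$

*Proof of Theorem 2.* Lemma C.1 gives $R^2\le\frac{13}2L+21\mathcal E^2$, so $R\le\frac{13}5\sqrt L+5\mathcal E$. By Lemmas B.1 and B.3,
$$80\,\mathcal E\le Z\le9+13\sqrt L+25\,\mathcal E.$$
Since $\sqrt L\ge2$, this gives $55\,\mathcal E\le18\sqrt L$, and hence $\mathcal E^2\le L/9$. Applying Lemma C.1 once more,
$$\eta\operatorname{Reg}_i(T)\le\Big(\frac{13}6+\frac79\Big)L<3L$$
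for every player $i$ and every horizon $T$. $\square$
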